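# Mean-Field Horseshoes Entrain Almost Every Winfree Oscillator with Sinusoidal Phase Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common random signal tends to synchronize identical oscillators. Yet in the chaotic chimera states found by Pazó and Montbrió, identical oscillators receive a common chaotic signal and remain asynchronous. Here we ask what this signal does to oscillators of other frequencies. We consider sinusoidal phase response curves and any nonperiodic mean-field amplitude read off a horseshoe of a smooth finite-dimensional flow. For every ergodic measure whose compact support contains the horseshoe, we prove that almost every natural frequency has a negative conditional Lyapunov exponent. The phase of such an oscillator becomes a function of its frequency and of the current macroscopic state. Moreover, the frequencies at which an ensemble can stay uniformly incoherent are isolated. No weak-coupling or genericity assumption is needed. Hence the incoherent part of such a chimera sits at an isolated frequency, and in a Lorentzian population of any positive width with such dynamics almost every oscillator is entrained. Finally, using a published computer-assisted theorem on the Michelson system, we prove that horseshoes of chimeras exist in the two-population Winfree model, with and without diversity. We do not prove that they lie in attractors.

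## I. INTRODUCTION

Winfree's model [1] describes a population of oscillators that interact through pulses. When the phase response curve (PRC) is sinusoidal, Pazó and Montbrió [2] reduced its infinite-size dynamics to a few ordinary differential equations (ODEs) by means of the Ott-Antonsen (OA) ansatz [3]. For two populations of identical oscillators they found, numerically, chaotic chimeras. In these states one population is synchronized, the other is not, and the mean field is chaotic. Collective chaos has been observed in other OA systems as well [4–6].

These chimeras are puzzling from the viewpoint of a single oscillator. All members of the asynchronous population receive the same irregular signal, and weak common noise is known to synchronize identical oscillators [7]. Does this signal lack the power to entrain, or is the frequency of the population special? The question matters because a small diversity of frequencies is what makes the OA manifold attracting, and Ref. [2] justifies the ansatz on that ground.

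Lyapunov exponents of single oscillators in irregular mean fields have been studied numerically and through stochastic approximations [8,9]. A rigorous route is offered by spectral theory, because the natural frequency is the spectral parameter of a Dirac operator. Kotani's theory [10,11] yields nonzero exponents when the past of the signal does not determine its future. A mean field that solves an analytic ODE fails this test.

The closest result we know is due to Avila, Damanik and Zhang [12]. They treat lattice Schrödinger operators with a nonconstant Hölder potential over a subshift of finite type with a fixed point. For fully supported measures with local product structure, they prove that the exponent is positive outside a discrete set. Their inverse spectral argument concerns the lattice, and does not cover flows or Dirac operators.

In this paper we show that the frequency of the population is indeed special: a mean field generated by a horseshoe entrains almost every frequency. We need no product structure. The new step is a rigidity argument. If a positive-measure set of frequencies escaped entrainment, smoothness of the flow would confine the eigenvalues of all homoclinic orbits to one fixed discrete set. This is incompatible with the splitting of an eigenvalue along an orbit that repeats the same excursion twice.

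We also prove that the equations of Ref. [2] have horseshoes. The earlier existence results for chaotic chimeras that we know concern weak chimeras in finite networks [13].

## II. THE MODEL

An oscillator of subpopulation $b=1,2$ obeys
$$
\dot\theta=\omega+Q(\theta)\,u_b,\qquad Q(\theta)=\sigma-\sin(\theta+\beta),\qquad u_b=\mu h(Z_b)+\nu h(Z_{b'}).
$$
Here $b'$ is the other subpopulation and $\mu,\nu>0$. The function $h\ge0$ is the harmonic extension to the unit disk of the pulse $P(\theta)=a_n(1+\cos\theta)^n$. The frequencies have a Lorentzian density $g$ with center $1$ and half-width $\Delta$. On the OA manifold, the order parameters $Z_b=R_be^{i\Psi_b}$ satisfy [2]
$$
\dot Z_b=(i-\Delta)Z_b+u_b\Big[i\sigma Z_b+\tfrac12\big(e^{-i\beta}-e^{i\beta}Z_b^2\big)\Big].\tag{1}
$$
For $\Delta=0$, the chimeras of Ref. [2] are solutions of the three ODEs obtained by setting $R_1=1$, with $R_2<1$.

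We work in a wider setting. Let $X_t$ be the orbit of $X$ under a $C^\infty$ flow on a finite-dimensional manifold. Let $B$ (real) and $H$ (complex) be $C^\infty$ functions, and consider
$$
\dot\theta=\omega+B(X_t)+\operatorname{Im}\big[H(X_t)e^{-i\theta}\big].\tag{2}
$$
The Winfree model has $X=(Z_1,Z_2)$, $B=\sigma u_b$ and $H=u_be^{-i\beta}$. The variable $z=e^{i\theta}$ satisfies
$$
\dot z=i(\omega+B)z+\tfrac12\big(H-\bar Hz^2\big).\tag{3}
$$
A solution with $|z|<1$ describes a *cloud*: an ensemble of oscillators of frequency $\omega$ whose phase density is the Poisson kernel with first moment $z$. The OA manifold consists of one cloud per frequency. The order parameter $Z_b$ itself solves Eq. (3) with $\omega=1+i\Delta$.

As usual [14], we write $z=\psi_1/\psi_2$, where
$$
\dot\psi=U\psi,\qquad U=\frac12\begin{pmatrix}i(\omega+B)&H\\ \bar H&-i(\omega+B)\end{pmatrix}.\tag{4}
$$
Let $T(X,t)$ be the transfer matrix of Eq. (4). It is entire in $\omega$, has determinant one, and lies in $SU(1,1)$ for real $\omega$. With $J=\operatorname{diag}(1,-1)$, Eq. (4) is the eigenvalue equation $\mathcal L_X\psi=\omega\psi$ of the self-adjoint Dirac operator
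$$
\mathcal L_X=-2iJ\frac{d}{dt}+\begin{pmatrix}-B&iH\\-i\bar H&-B\end{pmatrix}\quad\text{on }L^2(\mathbb R,\mathbb C^2).
$$

For an ergodic invariant probability measure $m$ with compact support, we denote averages by $\langle\cdot\rangle$ and set
$$
\gamma(\omega)=\lim_{t\to\infty}t^{-1}\langle\log\|T(X,t)\|\rangle,\qquad \lambda(\omega)=-2\gamma(\omega).
$$
For real $\omega$, $\lambda$ is the conditional Lyapunov exponent of the oscillator. Indeed, two solutions normalized by $\psi_2(0)=\psi_2'(0)=1$ satisfy
$$
z-z'=\frac{z(0)-z'(0)}{\psi_2\psi_2'},\qquad 1-|z|^2=\frac{1-|z(0)|^2}{|\psi_2|^2}.\tag{5}
$$

A *horseshoe* $\Lambda$ is a compact hyperbolic invariant set with a cross-section on which the return map is conjugate to the full shift on $\{0,1\}^{\mathbb Z}$. Points whose codes agree up to distance $j$ from the origin are $O(\vartheta^j)$-close, for some $\vartheta<1$. We call $\Gamma$ the periodic orbit with code $\cdots000\cdots$. Codes with finitely many ones give orbits homoclinic to $\Gamma$, and these are dense in $\Lambda$.

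**Theorem 1.** *Let $\Lambda$ be a horseshoe, and suppose that $|H(X_t)|$ is not periodic in $t$ for some $X\in\Lambda$.*

*(i) Let $m$ be an ergodic invariant probability measure whose support is compact and contains $\Lambda$. Then $\lambda(\omega)<0$ for Lebesgue-almost every real $\omega$. For almost every $\omega$ there is also a measurable phase $\Theta(\cdot,\omega)$ such that, for $m$-almost every $X$,*
$$
\limsup_{t\to\infty}t^{-1}\log\big|z(t)-e^{i\Theta(X_t,\omega)}\big|\le\lambda(\omega).
$$
*This holds for all solutions of Eq. (3) with $|z(0)|\le1$, except one with $|z(0)|=1$.*

*(ii) There is a set $\mathcal T\subset\mathbb R$, finite in every bounded interval, with the following property. If a forward orbit accumulates on all of $\Lambda$, and a cloud of real frequency $\omega$ driven by it has $\sup_{t\ge0}|z(t)|<1$, then $\omega\in\mathcal T$.*

The condition on the support is the usual situation on a chaotic attractor. Take a Sinai-Ruelle-Bowen measure with a positive exponent and only one zero exponent. Its support contains the unstable manifolds of typical points. These cross the stable manifolds of the horseshoes given by Katok's theory [15]. By the inclination lemma, the support contains those horseshoes.

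## III. PERIODIC MEAN FIELDS

We first recall the periodic case, which serves both as a contrast and as a tool. Let $\Gamma$ have period $\tau$. For $p\in\Gamma$ put
$$
M(p)=T(p,\tau),\qquad D(\omega)=\operatorname{tr}M(p).
$$
The entire function $D$ does not depend on $p$. The Riemann-Lebesgue lemma, applied to the integral form of Eq. (4), gives
$$
M=\exp\Big[\frac{iJ}{2}\int_0^\tau(\omega+B)\,dt\Big]+o(1)\tag{6}
$$
as $|\operatorname{Re}\omega|\to\infty$, uniformly in each horizontal strip. In particular, $D$ is not constant.

The real frequencies with $|D|>2$ form the spectral *gaps*. There $\lambda<0$, and the oscillator locks to an integer multiple of $2\pi/\tau$. These are the frequency plateaus displayed in Ref. [2]; see also Ref. [16].

The frequencies with $|D|<2$ form the interior of the *bands*. There $T$ is bounded, $\lambda=0$, and a cloud never collapses. By Eq. (6), the bands occupy almost all of the frequency axis in the sense of density. Theorem 1 says that a horseshoe reduces this set of unentrained frequencies to a null set.

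## IV. CHAOTIC MEAN FIELDS

### A. A vanishing exponent makes the field reflectionless

This subsection is Kotani's argument [10,11], written in the variables of the OA theory. We work on a compact invariant set and put $\eta=\operatorname{Im}\omega$. Equation (3) gives
$$
\frac{d}{dt}|z|^2=-2\eta|z|^2+(1-|z|^2)\operatorname{Re}(\bar Hz).\tag{7}
$$

For $\eta>0$, the time-one maps send the closed unit disk into a fixed smaller disk, so they contract the hyperbolic metric uniformly. Hence exactly one solution stays in the closed disk for all negative times. We call it $a(X_t,\omega)$. For $\eta<0$ we define $a$ in the same way with time reversed.

The function $a$ is continuous in $X$ and holomorphic in $\omega\notin\mathbb R$, and $|a|<1$. Since
$$
\frac{d}{dt}\big(|\psi_2|^2-|\psi_1|^2\big)=\eta|\psi|^2,
$$
the solution of Eq. (4) through $(a,1)$ decays exponentially as $t\to-\infty$ if $\eta>0$, and as $t\to+\infty$ if $\eta<0$. In particular, $D(\omega)\notin[-2,2]$ for nonreal $\omega$.

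For $\eta>0$ we also use $\tilde a(X,\omega)=\overline{a(X,\bar\omega)}$. It satisfies
$$
\dot{\tilde a}=-i(\omega+B)\tilde a+\tfrac12(\bar H-H\tilde a^2),\tag{8}
$$
and the solution through $(1,\tilde a)$ decays as $t\to+\infty$.

**Lemma 1.** *Let $E=\{\omega\in\mathbb R:\gamma(\omega)=0\}$. For every $X$ in the support of $m$, we have $a(X,\omega+i0)=a(X,\omega-i0)$ for almost every $\omega\in E$.*

*Proof.* For $\eta>0$ let $k(\omega)=\operatorname{Re}\langle\bar Ha\rangle$, a bounded harmonic function. Since $2\dot\psi_2/\psi_2=\bar Hz-i(\omega+B)$, the solution through $(a,1)$ grows at the rate $(\eta+k)/2$. Thus $2\gamma=\eta+k$.

Equations (3) and (8) give
$$
\frac{d}{dt}\log(1-a\tilde a)=-\frac{\bar Ha+H\tilde a}{2},\qquad
\frac{d}{dt}\,\frac{\tilde a\,\partial_\omega a}{1-a\tilde a}=\frac{ia\tilde a}{1-a\tilde a}+\frac{\bar H\,\partial_\omega a}{2}.
$$
Time derivatives of bounded quantities have zero average. We average these two identities, and also Eq. (7) divided by $1-|z|^2$, at both $\omega$ and $\bar\omega$. The result is
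$$
k=2\eta\Big\langle\frac{|a|^2}{1-|a|^2}\Big\rangle=2\eta\Big\langle\frac{|\tilde a|^2}{1-|\tilde a|^2}\Big\rangle,\qquad
\partial_\eta k=2\operatorname{Re}\Big\langle\frac{a\tilde a}{1-a\tilde a}\Big\rangle.\tag{9}
$$
Expanding the geometric series yields
$$
\frac k\eta-\partial_\eta k=\sum_{j\ge1}\big\langle|a(X,\omega)^j-a(X,\bar\omega)^j|^2\big\rangle.\tag{10}
$$

By Eq. (9), the harmonic function $1+\partial_\eta k$ is positive. So $\partial_\eta k$ has a finite vertical limit at almost every real point. At a point of $E$ we also have $k\to0$, because $k\ge0$ and $\gamma$ is upper semicontinuous. Then $k/\eta$ has the same limit as $\partial_\eta k$, and both sides of Eq. (10) tend to zero. The term $j=1$ and Fubini's theorem prove the claim for $m$-almost every $X$.

Such points are dense in the support. If $X^{(j)}\to X$, the boundary values of $a(X^{(j)},\cdot)$ converge weak-$*$ in $L^\infty(\mathbb R)$, because their Poisson integrals converge. The linear identity on $E$ passes to the limit. ∎

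### B. Homoclinic orbits

Next we compare Eq. (4) along a homoclinic orbit with Eq. (4) along $\Gamma$. The comparison matrices are the stable and unstable holonomies of Refs. [12,17]. Their usual defining limit converges only when $\gamma$ is small compared with the hyperbolicity of $\Gamma$. Smoothness lets us continue them to all complex frequencies.

Let $\mathcal Z$ be the set of nonempty finite products of stable Floquet multipliers of $\Gamma$, together with the nonempty finite products of inverses of its unstable multipliers. Its elements have modulus less than one and accumulate only at zero. Hence
$$
\Sigma=\{\omega\in\mathbb C: D(\omega)^2=2+\zeta+\zeta^{-1}\text{ for some }\zeta\in\mathcal Z\}
$$
is locally finite, and it avoids the set where $D\in[-2,2]$. It is essential that $\Sigma$ depends only on $\Gamma$.

Suppose that $X_t$ approaches $\Gamma$ as $t\to+\infty$. Then there is a unique $p\in\Gamma$ such that the distance from $X_t$ to $p_t$ is $O(e^{-\kappa t})$. We take $\kappa>0$ smaller than the stable contraction rates of $\Gamma$.

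**Lemma 2.** *There is a matrix $G^+(X)$ of determinant one, meromorphic in $\omega\in\mathbb C$ with poles only in $\Sigma$, such that*
$$
T(X,t)\,G^+(X)=G^+(X_t)\,T(p,t),\qquad G^+(X_t)=I+O(e^{-\kappa t})\tag{11}
$$
*for $\omega\notin\Sigma$. A matrix $G^-$ with the analogous properties exists for $t\to-\infty$.*

*Proof.* Let $f$ be the time-$\tau$ map on the local strong stable manifold of a point $p_0\in\Gamma$. Choose smooth coordinates $y$ centered at $p_0$, and a norm with $|f(y)|\le s|y|$, where $s=e^{-\kappa\tau}$. Put $A(y)=T(y,\tau)$ and $M=A(0)$. We solve
$$
A(y)G(y)=G(f(y))M,\qquad G(0)=I.\tag{12}
$$

The Taylor term $G_j$ of degree $j\ge1$ must solve a linear equation, whose right-hand side involves only terms of lower degree. Its left-hand side is
$$
MG_j(y)-G_j(f'(0)y)M.
$$
Let $\rho^{\pm1}$ be the eigenvalues of $M$. The eigenvalues of this linear operator are $\rho^{\pm1}-\zeta\rho^{\pm1}$, with independent signs and $\zeta$ a product of $j$ stable multipliers. They vanish only if $\rho^{\pm2}=\zeta$, and then $\omega\in\Sigma$. By Cramer's rule, each $G_j$ is meromorphic with poles only in $\Sigma$.

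Fix a disk in the $\omega$-plane on which $\|A^{\pm1}\|\le C$, and choose $\ell$ with $C^2s^{\ell+1}<1$. The Taylor polynomial $G^{[\ell]}$ of degree $\ell$ solves Eq. (12) up to an error $O(|y|^{\ell+1})$. Consecutive terms of the sequence
$$
T(y,j\tau)^{-1}\,G^{[\ell]}(f^jy)\,M^j
$$
therefore differ by $O\big((C^2s^{\ell+1})^j|y|^{\ell+1}\big)$. After clearing the finitely many denominators, this estimate is uniform on the disk.

The limit is meromorphic, solves Eq. (12), has determinant one, and equals $I+O(|y|)$. Increasing $\ell$ does not change it, so it is defined on all of $\mathbb C$. The first identity in Eq. (11) extends it along orbits, consistently by Eq. (12). Reversing time gives $G^-$. ∎

For a homoclinic point $X$, with asymptotic phases $p^\pm\in\Gamma$, we define the meromorphic matrices
$$
N^\pm(X)=G^\pm(X)\,M(p^\pm)\,G^\pm(X)^{-1}.
$$
Equation (11) has three consequences for $\omega\notin\Sigma$.

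* **(a)** $N^\pm(X_t)=T(X,t)N^\pm(X)T(X,t)^{-1}$, and $N^\pm(X_t)-M(p^\pm_t)\to0$ as $t\to\pm\infty$.
* **(b)** If $D\notin[-2,2]$, the solutions that decay at $+\infty$ start on the contracting eigenline of $N^+$. Those that decay at $-\infty$ start on the expanding eigenline of $N^-$. All other solutions grow exponentially at the corresponding end.
* **(c)** Inside a band, $G^\pm(X)=\lim_{t\to\pm\infty}T(X,t)^{-1}T(p^\pm,t)$ lies in $SU(1,1)$. Thus $N^+$ and $N^-$ are conjugate elliptic elements of $SU(1,1)$.

### C. Some homoclinic orbit reflects

The equality $N^+=N^-$ means that a wave crosses the homoclinic excursion without reflection. We show that this cannot happen for all excursions and all frequencies.

**Lemma 3.** *Let $X$ be homoclinic to $\Gamma$, with $N^+(X)\equiv N^-(X)$ as functions of $\omega$. Then every eigenvalue of $\mathcal L_X$ in a gap belongs to $\Sigma$. If there is no eigenvalue in a gap, then $|H(X_t)|$ is $\tau$-periodic.*

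*Proof.* At a gap frequency outside $\Sigma$, the two lines in (b) are distinct eigenlines of one matrix. So no solution decays at both ends. This proves the first claim.

Now assume that there is no gap eigenvalue, and write $G=G^+(X)$ and $p=p^+$. We show that $G$ is entire and bounded.

*Removal of the poles.* Near $\omega_0\in\Sigma$, choose holomorphic contracting and expanding eigenvectors $e_s,e_u$ of $M(p)$, with $\det(e_s,e_u)=1$. The difference $U(X_t)-U(p_t)$ is integrable at $+\infty$. The standard Volterra equation therefore gives a Jost solution $\psi^+$, asymptotic to $T(p,t)e_s$ and holomorphic near $\omega_0$. Likewise there is a nonzero holomorphic Jost solution $\psi^-$ decaying at $-\infty$.

Off $\Sigma$ we have $Ge_s=\psi^+(0)$. By (b) and $N^+=N^-$, the vector $Ge_u$ is parallel to $\psi^-(0)$. Since $\det G=1$,
$$
Ge_u=\frac{\psi^-(0)}{\det\big(\psi^+(0),\psi^-(0)\big)}.
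$$
If the denominator vanished at $\omega_0$, this point would be an eigenvalue of $\mathcal L_X$. It would then be real and lie in a gap, which we have excluded. So $G$ is entire.

*The strip $|\eta|\le\kappa/2$.* For large $|\operatorname{Re}\omega|$, Eq. (6) gives $\|T(p,t)^{\pm1}\|\le Ce^{3\kappa t/8}$ for $t\ge0$, with $C$ independent of $\omega$. By Eq. (11), the matrix
$$
Y(t)=T(p,t)^{-1}G^+(X_t)T(p,t)
$$
tends to $I$ and satisfies
$$
\dot Y=T(p,t)^{-1}\big[U(X_t)-U(p_t)\big]T(p,t)\,Y.
$$
The bracket is $O(e^{-\kappa t})$ and does not depend on $\omega$. Gronwall's inequality bounds $G=Y(0)$ uniformly.

*The half-plane $\eta\ge\kappa/2$.* In Eq. (3) put $z=\xi+iH/(2\omega)$. For $|\xi|\le1$ this gives
$$
\dot\xi=i(\omega+B)\xi-\tfrac12\bar H\xi^2+O(1/|\omega|).
$$
For large $|\omega|$, a disk $|\xi|\le C/|\omega|$ is forward invariant, so $a=O(1/|\omega|)$. The same argument in reversed time gives $\tilde a=O(1/|\omega|)$.

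By (b) and $N^+=N^-$,
$$
G\binom{1}{\tilde a(p)}=c\binom{1}{\tilde a(X)},\qquad G\binom{a(p)}{1}=c'\binom{a(X)}{1},
$$
and $\det G=1$ gives $cc'=1+o(1)$. The first component of Eq. (4), together with Eq. (11), gives
$$
c=\exp\Big\{-\frac12\int_0^\infty\big[(iB+H\tilde a)(X_t)-(iB+H\tilde a)(p_t)\big]dt\Big\}.
$$
By Eq. (8), the bounded function $d(t)=\tilde a(X_t)-\tilde a(p_t)$ solves $\dot d=qd+O(e^{-\kappa t})$, with $\operatorname{Re}q\ge\kappa/4$ for large $|\omega|$. Integrating from $+\infty$ gives $d=O(e^{-\kappa t})$, uniformly in $\omega$. So $c$ and $1/c$ are bounded, and so is $G$.

*Conclusion.* The matrix $G(\bar\omega)$ is obtained from $\overline{G(\omega)}$ by exchanging the rows and the columns. This holds inside the bands by (c), and hence everywhere. Thus $G$ is bounded in the lower half-plane too. By Liouville's theorem it is independent of $\omega$.

The same applies to each $G^+(X_t)$. Differentiating Eq. (11), we get
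$$
\frac{d}{dt}G^+(X_t)=U(X_t)G^+(X_t)-G^+(X_t)U(p_t).
$$
The coefficient of $\omega$ shows that $G^+(X_t)$ commutes with $J$. It is therefore diagonal, and unitary by (c). The off-diagonal entries now give $|H(X_t)|=|H(p_t)|$. ∎

**Lemma 4.** *Under the hypothesis of Theorem 1, some homoclinic $X\in\Lambda$ has $N^+(X)\not\equiv N^-(X)$.*

*Proof.* Suppose not. If no homoclinic orbit in $\Lambda$ had a gap eigenvalue, Lemma 3 would make $|H|$ $\tau$-periodic along all of them. By density it would be periodic along every orbit of $\Lambda$, contrary to the hypothesis.

So some $X$, with code $\cdots00w00\cdots$ for a finite word $w$, has an eigenvalue $\omega_*$ in a gap. Choose $\epsilon>0$ so that $[\omega_*-\epsilon,\omega_*+\epsilon]$ lies in that gap and contains no other point of $\Sigma$. Cutting off the eigenfunction gives a compactly supported $\phi$ with
$$
\|(\mathcal L_X-\omega_*)\phi\|<\epsilon\|\phi\|.
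$$

Let $X^{(j)}$ have code $\cdots00w0^jw00\cdots$. For large $j$, its orbit follows that of $X$ arbitrarily closely on two disjoint long time intervals. Two translates of $\phi$ with disjoint supports then satisfy the same inequality for $\mathcal L_{X^{(j)}}$, and so does every nonzero combination of them. The spectral projection of $\mathcal L_{X^{(j)}}$ on $(\omega_*-\epsilon,\omega_*+\epsilon)$ thus has rank at least two.

The coefficients of this operator are asymptotically periodic at both ends, so its essential spectrum is the union of the bands. Its gap eigenvalues are simple, because only one line of solutions decays at $+\infty$. Hence it has two distinct eigenvalues in the interval. By Lemma 3 both belong to $\Sigma$, a contradiction. ∎

### D. Proof of Theorem 1

Fix the point $X$ of Lemma 4, and let
$$
\mathcal T=\{\omega\in\mathbb R:|D|=2\}\cup\{\omega\in\mathbb R:|D|<2,\ N^+(X)=N^-(X)\}.
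$$
This set is locally finite, since $D$ is not constant and $N^+-N^-$ is a nonzero meromorphic function on $\mathbb C$.

*Part (i).* We first apply Lemma 1 to $p\in\Gamma$. In a gap, $a(p,\omega\pm i0)$ are the two distinct fixed points of the Möbius map $M(p)$. So almost every $\omega\in E$ lies inside a band.

Next we apply Lemma 1 to $X$. By (b), $a(X,\omega)$ is a fixed point of $N^-$ in the upper half-plane and of $N^+$ in the lower one. For almost every $\omega\in E$, the two matrices therefore share a fixed point in the closed disk. Conjugate elliptic elements of $SU(1,1)$ with a common fixed point are equal. Thus $E$ is contained in $\mathcal T$ up to a null set, and $\lambda<0$ almost everywhere.

To construct $\Theta$, note that $\gamma$ is subharmonic on $\mathbb C$ and $\gamma(\bar\omega)=\gamma(\omega)$. Its value at a real point is the limit of its means over small disks. Since $2\gamma=\eta+k$ in the upper half-plane,
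$$
k(\omega+i0)=2\gamma(\omega)\quad\text{for almost every real }\omega.\tag{13}
$$

For almost every $\omega$, the boundary value $a_+=a(\cdot,\omega+i0)$ exists $m$-almost everywhere and solves Eq. (3) along orbits. By dominated convergence, $\operatorname{Re}\langle\bar Ha_+\rangle=2\gamma$. Birkhoff's theorem shows that the solution through $(a_+,1)$ grows at the rate $\gamma>0$. By Eq. (5), $|a_+|\to1$ along almost every orbit. Poincaré recurrence then forces $|a_+|=1$ almost surely, and we put $e^{i\Theta}=a_+$.

By Oseledets' theorem, all solutions outside one line grow at the rate $\gamma$, while those on that line decay. On that line the conserved quantity $|\psi_2|^2-|\psi_1|^2$ must vanish, so $|z|=1$ there. Equation (5) now gives the stated convergence.

*Part (ii).* A cloud with $\sup|z|<1$ makes the transfer matrices bounded along its driving orbit, because they are hyperbolic isometries. By continuity, there is $C$ with $\|T(X',t)\|\le C$ for all $X'\in\Lambda$ and all $t$. Hence $|D|\le2$, and we may assume $|D|<2$.

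Let $M$ be the monodromy at the point where $\Gamma$ meets the cross-section. Let $S_j$ be the transfer matrix along the orbit of $X$ over the block $0^jw0^j$, where $w$ is the word of $X$. Along a subsequence, $S_j\to S$.

Fix integers $i_0,\dots,i_r\ge0$. Take the orbit whose code consists of $r$ such blocks, separated and flanked by $0^{i_0},\dots,0^{i_r}$, with zeros elsewhere. At each step it is $O(\vartheta^j)$-close to the corresponding point on the orbit of $X$ or on $\Gamma$. All partial products are bounded, so telescoping shows that its transfer matrix is
$$
M^{i_r}S_j\cdots M^{i_1}S_jM^{i_0}+O(j\vartheta^j).
$$
Thus every product of $S$ and $M$ has norm at most $C$. The closure of this semigroup is a compact subgroup of $SU(1,1)$, so it fixes a point of the open disk. It follows that $S$ commutes with $M$.

By (a), $N^-$ tends to $M$ at the beginning of the block. At its end, $N^-$ tends to $SMS^{-1}=M$, and $N^+$ also tends to $M$. The difference $N^+(X)-N^-(X)$ is conjugate to the difference at the end of the block by a bounded matrix. So it vanishes, and $\omega\in\mathcal T$. ∎

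## V. TWO COUPLED POPULATIONS: CHAOTIC CHIMERAS

We now return to Eq. (1), where the hypothesis on $|H|$ turns out to be automatic.

**Corollary 2.** *Let $n\ge1$, $\sigma$, $\beta$ and $\mu,\nu>0$ be arbitrary. Let $m$ be an ergodic measure of Eq. (1) whose compact support contains a horseshoe $\Lambda$.*

*(i) Suppose that $\Delta=0$, and that $m$ and $\Lambda$ belong to the three-dimensional chimera space $R_1=1$, $R_2<1$. Then Theorem 1 holds for the field acting on subpopulation 2. The frequency $\omega=1$ has $\lambda(1)=0$ and is an isolated point of $\mathcal T$.*

*(ii) Suppose that $\Delta>0$ and $R_1,R_2\le1$. Then Theorem 1 holds for both subpopulations, so almost every oscillator is entrained. In subpopulation $b$,*
$$
\int g(\omega)\lambda(\omega)\,d\omega=-2\Delta\Big\langle\frac{R_b^2}{1-R_b^2}\Big\rangle.\tag{14}
$$

*Proof.* Let $X\in\Lambda\setminus\Gamma$ be homoclinic, with forward asymptotic phase $p$. Take $b=2$ if $\Delta=0$, and suppose that $|H|=u_b$ is periodic along $X$. Two periodic functions whose difference tends to zero coincide, so $u_b(X_t)=u_b(p_t)$.

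The two functions $Z_b$ then solve the same Eq. (3), and they coincide. For $\Delta>0$ this follows from the uniqueness of $a$. For $\Delta=0$ their hyperbolic distance is constant and tends to zero. Since $\nu>0$, the values of $h(Z_{b'})$ coincide too, and hence so do those of $u_{b'}$.

If $\Delta>0$, the same argument identifies the two functions $Z_{b'}$. If $\Delta=0$, the values of $\cos\Psi_1$ coincide. Then $\Psi_1(X_{j\tau})$ takes only the values $\pm\Psi_1(p)$ and converges to $\Psi_1(p)$, so it eventually equals $\Psi_1(p)$. In both cases $X\in\Gamma$, a contradiction. Theorem 1 therefore applies.

For $\Delta=0$, $Z_2$ is a cloud of frequency $1$ that stays away from the unit circle. This gives (i). For $\Delta>0$ we have $Z_b=a(X,1+i\Delta)$, and $g$ is the Poisson kernel of the point $1+i\Delta$. Equations (9) and (13) give Eq. (14). ∎

It remains to show that such horseshoes exist. We use the known fact that a triple-zero eigenvalue can unfold into the Michelson system [18],
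$$
v'''+v'+\tfrac12v^2=1.\tag{15}
$$
Wilczak [19] proved, with computer assistance, that a Poincaré map of Eq. (15) has a compact invariant set with symbolic dynamics of positive entropy. By Katok's theorem [15], positive entropy for a smooth surface map yields a transverse homoclinic orbit. Hence Eq. (15) has a horseshoe.

Let $r_*=0.7615\ldots$ be the root of $r^3+4r^2-r-2$ in $(0.76,0.77)$, and set
$$
\mu_*=\frac{2(1-r_*^2)}{(1+r_*^2)^2}\approx0.337,\qquad \nu_*=\frac{2r_*^3+r_*^2-1}{(1+r_*^2)^2}\approx0.186.\tag{16}
$$

**Theorem 3.** *Let $n=1$ and $\sigma=0$. Every neighborhood of $(\pi/2,\mu_*,\nu_*)$ contains an open set of parameters $(\beta,\mu,\nu)$ for which Eq. (1) with $\Delta=0$ has a horseshoe in $R_1=1$, $R_2<1$. The direction $R_1$ is uniformly contracting along it. For all sufficiently small $\Delta>0$ it persists as a horseshoe in $R_1,R_2<1$.*

*Proof.* Write $\beta=\pi/2-\chi$, $Z_1=e^{i\theta}$ and $Z_2=e^{i\chi}(x+iy)$. The three ODEs are
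$$
\dot\theta=1-u_1\cos(\theta-\chi),\qquad \dot x=-(1-u_2x)y,\qquad \dot y=x-\tfrac12u_2(1+x^2-y^2),
$$
with $h(Z_1)=1+\cos\theta$ and $h(Z_2)=1+x\cos\chi-y\sin\chi$. We expand about $(\theta,x,y)=(0,r,0)$ and abbreviate
$$
\bar u_1=2\mu+\nu(1+r\cos\chi),\quad \bar u_2=\mu(1+r\cos\chi)+2\nu,\quad \Omega=1-r\bar u_2,\quad q=\tfrac12(1+r^2).
$$

Set $\chi=\epsilon\delta$. For a constant $c_0$ chosen below, we determine $(r,\mu,\nu)$ from
$$
\bar u_1\cos\chi=1,\qquad r-q\bar u_2=-c_0\epsilon^6,\qquad \Omega-\mu q\cos\chi=\epsilon^2/\Omega.\tag{17}
$$
At $\epsilon=0$, the last two equations are linear and nondegenerate in $(\mu,\nu)$. They give the expressions (16) with $r$ in place of $r_*$, and $\Omega=\mu q=(1-r^2)/(1+r^2)$. The first equation becomes
$$
(1-r)(r^3+4r^2-r-2)=0,
$$
and $r_*$ is a simple root. The implicit function theorem therefore solves Eq. (17) smoothly for small $\epsilon$.

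Now put $\theta=\epsilon^3\xi_1$, $x=r+\epsilon^4\xi_2$ and $y=\epsilon^5\xi_3$, and let primes denote derivatives with respect to $\epsilon t$. We have
$$
u_1=\bar u_1+\epsilon^4\nu\xi_2+O(\epsilon^6),\qquad \cos(\theta-\chi)=\cos\chi+\epsilon^4\delta\xi_1+O(\epsilon^6),
$$
$$
u_2=\bar u_2+\epsilon^4\mu\xi_2\cos\chi-\epsilon^6\big(\mu\delta\xi_3+\tfrac12\nu\xi_1^2\big)+O(\epsilon^8).
$$
Up to terms that are $O(\epsilon^2)$ in $C^1$ on compact sets, Eq. (17) gives
$$
\xi_1'=-\delta\xi_1-\nu\xi_2,\qquad \xi_2'=-\Omega\xi_3,\qquad \xi_3'=-c_0+\frac{\xi_2}{\Omega}+\delta\Omega\xi_3+\frac{\nu q}{2}\xi_1^2,
$$
with coefficients evaluated at $r_*$.

For $\delta=0$, the variable $v=-\nu^2\Omega q\,\xi_1$ satisfies
$$
v'''+v'+\tfrac12v^2=\nu^3\Omega^2q\,c_0.
$$
We choose $c_0$ so that this is Eq. (15). Horseshoes persist under $C^1$-small perturbations, so the three ODEs have one for all small $\delta$ and $\epsilon>0$. On it, $R_2$ is close to $r_*<1$.

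Fix a small $\delta>0$, and then take $\epsilon$ so small that $\chi-\theta=\epsilon\delta-\epsilon^3\xi_1>0$ on the horseshoe. The remaining equation is
$$
\dot R_1=-\Delta R_1+\tfrac12u_1(1-R_1^2)\sin(\chi-\Psi_1).\tag{18}
$$
At $\Delta=0$ and $R_1=1$, the transverse rate $-u_1\sin(\chi-\theta)$ is uniformly negative. The horseshoe is therefore hyperbolic for the four-dimensional system. It persists under small changes of $\beta,\mu,\nu$ and $\Delta$.

For $\Delta>0$, Eq. (18) gives $\dot R_1<0$ wherever $R_1\ge1$ near the horseshoe. Since $\dot R_1=0$ where $R_1$ attains its maximum on the horseshoe, that maximum is less than one. ∎

These horseshoes carry fully supported ergodic measures, for instance suspensions of Bernoulli measures. Both cases of Corollary 2 therefore occur.

In the notation of Ref. [2], the point (16) has $S=\mu+\nu\approx0.522$ and $A=(\mu-\nu)/S\approx0.289$. The chaotic trajectory shown there has the same $n$ and $\sigma$, with $S=0.5$, $A=0.265$ and $\beta=1.4$. We do not claim that the two chaotic sets are connected in parameter space. In ours, the synchronized cluster quivers near $\theta=0$ instead of rotating.

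## VI. CONCLUSIONS

For sinusoidal PRCs, periodic and chaotic mean fields act on single oscillators in sharply different ways. A periodic field entrains the frequencies in its plateaus and leaves whole bands incoherent. A field generated by a horseshoe, in the sense of Theorem 1, entrains almost every frequency, whatever the coupling strength.

The asynchronous part of a chaotic chimera survives because the self-consistent field is transparent at the frequency of that population. This frequency is isolated, like the transparent energies of the random dimer model [20]. When the frequencies are diverse and the horseshoe is still present, the order parameter can remain well below one. Nevertheless, almost every oscillator forgets its initial phase, and the remaining disorder lies entirely in the dependence of $\Theta$ on $\omega$. Equation (14) shows that this forgetting is slow on average when $\Delta$ is small and $R_b$ stays away from one.

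Two questions remain open. We have not shown that the horseshoes of Theorem 3 lie in attractors, nor that the attractors computed in Ref. [2] satisfy our support condition. Also, although uniform incoherence is confined to the discrete set $\mathcal T$, we have proved only that the zeros of $\lambda$ form a null set. The methods of Ref. [12] may show that they are discrete for measures with local product structure.
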